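# Optimal honest bounds for the calibration error under isotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimitriadis et al. (2023) use a confidence band for an isotonic calibration curve to certify that probability predictions are nearly calibrated. We determine how much tighter such a certificate can be when miscalibration is measured by the expected calibration error $T$. For $n$ independent binary outcomes, we construct a confidence interval for $T$ that is valid for all predictions and all isotonic curves, with expected length of order at most
$$n^{-2/5}+\{r_n\min(T,r_n)\}^{1/2},\qquad r_n=(n\log^2n)^{-1/3}.$$
If the predictions are well spread over some interval, this order is optimal in the worst case over each class $\{T\le\epsilon\}$, including the logarithms. Under the same condition, the bound implied by any honest band is of order at least $r_n\log n$, even for perfect predictions. Isotonicity cannot be replaced by bounded variation, which for a range of $\epsilon$ costs a power of $n$. The results concern rates, and the constants are not suitable for practical use.

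## 1 Introduction

Let $0\le x_1\le\dots\le x_n\le1$ be fixed probability predictions for independent binary outcomes $Y_1,\dots,Y_n$, and write $p_i=p(x_i)=\mathrm{pr}(Y_i=1)$. The unknown function $p:[0,1]\to[0,1]$ is the calibration curve. We assume only that it is isotonic, so it may have jumps.

A user of the predictions wants evidence that $p$ is close to the diagonal. Dimitriadis et al. (2023) provide it through an honest confidence band for $p$. The band yields inverted goodness-of-fit tests, in which miscalibration is the null hypothesis. For Lipschitz curves and well spread predictions, its width is of order $\rho_n^{1/3}$, where $\rho_n=\log(n)/n$.

A band controls the deviation from the diagonal at every point. Often it suffices to control the average deviation, known as the expected calibration error,
$$T=T(p)=\frac1n\sum_{i=1}^n|p_i-x_i|.$$
We call a confidence interval for $T$ honest if it has coverage at least $1-\alpha$ for every isotonic $p$, and we ask how short it can be when $T\le\epsilon$. The answer is of order
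$$\delta_n(\epsilon)=n^{-2/5}+\{r_n\min(\epsilon,r_n)\}^{1/2},\qquad r_n=(n\log^2n)^{-1/3}.\tag{1}$$
One interval attains this order for all $\epsilon$ and all designs (Theorems 1 and 2). Under the design assumption of Dimitriadis et al., no interval or inverted test does better (Theorem 3), and no band certifies an error of smaller order than $\rho_n^{1/3}$ for perfect predictions (Proposition 1). There are three regimes.

| Tolerance $\epsilon$ | Order of $\delta_n(\epsilon)$ |
|---|---|
| $\epsilon\le n^{-7/15}(\log n)^{2/3}$ | $n^{-2/5}$ |
| $n^{-7/15}(\log n)^{2/3}\le\epsilon\le r_n$ | $(r_n\epsilon)^{1/2}$ |
| $\epsilon\ge r_n$ | $r_n=\rho_n^{1/3}/\log n$ |

Isotonic curves are often treated as curves of bounded variation, as in the upper confidence bounds for $T$ of Ciosek et al. (2025). For the present problem, this loses a power of $n$ whenever $\epsilon=n^{-a}$ with $1/3<a<1/2$ (Proposition 2).

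Two consequences of isotonicity explain the difference. First, a curve that has jumped away from the diagonal cannot return quickly, so its local oscillations are controlled by $T$ itself. Second, its increments are non-negative. Small increments therefore lie near an endpoint of their range, where polynomial approximation is most accurate.

Several parts of this picture are known for other classes. For Lipschitz curves, Lee et al. (2023) obtain the rate $n^{-2/5}$ for testing perfect calibration, and Futami and Fujisawa (2024) obtain the rate $n^{-1/3}$ for binned estimators of $T$. Lepski et al. (1999) estimate the $L_1$-norm of a Lipschitz signal at the rate $(n\log n)^{-1/3}$. Han et al. (2020) show that this rate is sharp over balls in $B^1_{q,\infty}$, $q<\infty$. It is slower than $r_n$.

A square-root transition between testing and estimation was found by Canonne et al. (2022) for discrete distributions and by Kania et al. (2025) for Gaussian models. The latter authors work up to logarithmic factors and also treat smoothness classes. None of these results exploits isotonicity.

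We take the combination of polynomial approximation and moment matching from Lepski et al. (1999) and Cai and Low (2011). The gain near an endpoint goes back to Nikolskii and Timan (see DeVore and Lorentz, 1993), and Jiao et al. (2018) use it for small probabilities. Here we apply it to the dyadic increments of $p$ and combine it with an oscillation inequality for arbitrary designs, Lemma 2. All proofs are in the Appendix.

## 2 Construction of the confidence interval

Write $f_i=p_i-x_i$. For an index set $I$, let $\bar f(I)$ be the average of $f_i$ over $I$, and let $\operatorname{osc}_I(f)$ be the maximum minus the minimum. The same notation applies to other vectors. The letter $C$ denotes a universal constant whose value may change. We describe the construction for large $n$.

With a small universal constant $c_0>0$, fixed in Appendix A.3, set
$$d=\lfloor c_0\log n\rfloor,\quad J=\lfloor2\log_2d\rfloor,\quad K=\lceil\rho_n^{-1/3}\rceil,\quad M=2^JK,\quad N=M\lceil n^{2/5}/M\rceil .$$
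Then
$$\frac1{Kd}\asymp\frac{\log n}{M}\asymp r_n,\qquad N\asymp n^{2/5}.\tag{2}$$
We may assume that $2N$ divides $n$. Otherwise we drop fewer than $2N$ observations, which changes $T$ by a negligible $O(n^{-3/5})$.

Split the indices into $K$ consecutive *blocks* of size $m=n/K$. Halving every block $J$ times gives $M$ *leaves*. Splitting the leaves into equal parts gives $N$ *bins*.

### 2.1 Averages over leaves

Let $\bar Y_b$ be the mean outcome in block $b$, with $\bar Y_0=0$ and $\bar Y_{K+1}=1$. Put $A=\{\log(n)/m\}^{1/2}\asymp1/K$ and
$$c_b=\bar Y_{b-1}-A,\qquad B_b=(\bar Y_{b+1}-\bar Y_{b-1})^++2A+\operatorname{osc}_{\text{block }b}(x).$$
The intervals $[c_b,c_b+B_b]$ form a crude band of the kind used by Dimitriadis et al. The interval for a block depends only on the outcomes in its two neighbours.

Fix a leaf $l$ in block $b$, and drop the subscript from $c_b$ and $B_b$. Let $I_0\supset\dots\supset I_J$ be the dyadic intervals leading from the block to the leaf. Set $\sigma_0=1$. For $j\ge1$, set $\sigma_j=1$ if $I_j$ is the right half of $I_{j-1}$, and $\sigma_j=-1$ otherwise. Define
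$$z_0=\frac{\bar p(I_0)-c}{B},\qquad z_j=\sigma_j\frac{\bar p(I_j)-\bar p(I_{j-1})}{B}\quad(1\le j\le J),$$
so that
$$\bar p(I_J)=c+B\sum_{j=0}^J\sigma_jz_j .$$
Define $\zeta_0,\dots,\zeta_J$ in the same way with $x$ in place of $p$, and truncate $\zeta_0$ to $[0,1]$. If the crude band covers $p$, then all $z_j$ and $\zeta_j$ lie in $[0,1]$.

Polynomials in $z=(z_0,\dots,z_J)$ can be estimated almost without bias. The next lemma turns other functions into polynomials by a random perturbation. The size of the perturbation is controlled by a further polynomial $\Psi$, which vanishes under perfect calibration.

**Lemma 1.** *Let $k\ge1$ be an integer, $\eta\in[k^{-2},1]$ and $\zeta\in[0,1]$. There are a polynomial $\Psi$ of degree at most $4k$ and, for each $z\in[0,1]$, a random variable $\tilde z\in[-1,2]$ with the following properties. For every bounded measurable $g$, the map $z\mapsto\mathbb Eg(\tilde z)$ is a polynomial of degree at most $4k$. Moreover, with $R(z)=(z+\zeta+\eta)/(k\sqrt\eta)$,*
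$$0\le\Psi(z)\le C\min\{|z-\zeta|,R(z)\},\qquad \mathbb E|\tilde z-z|\le C\{R(z)\Psi(z)\}^{1/2}.$$

Apply the lemma independently to each coordinate $z_j$, with parameters
$$k_j=\lceil2^{-j/8}d\rceil,\qquad\eta_j=2^{-j/2},\qquad\zeta_j .$$
This is allowed because $k_j^2\eta_j\ge d^22^{-3J/4}\ge1$. We obtain two polynomials in $z$,
$$G_l(z)=\mathbb E\Big|c+B\sum_{j=0}^J\sigma_j\tilde z_j-\bar x(I_J)\Big|,\qquad V_l(z)=B\sum_{j=0}^J\frac{\Psi_j(z_j)}{(j+1)^2},$$
where the expectation is over the perturbations only. The first approximates $|\bar f(I_J)|$, and the second measures the approximation error.

Each coordinate is a linear form $z_j=\sum_iw_j(i)(p_i-c)/B$ on the block, with $\sum_i|w_j(i)|=1$ and $|w_j(i)|\le2^j/m$. Estimate the monomial $z_{j_1}\cdots z_{j_q}$ by
$$\sum_{i_1,\dots,i_q\text{ distinct}}\ \prod_{s=1}^qw_{j_s}(i_s)\frac{Y_{i_s}-c}{B}.\tag{3}$$
By linearity, this defines estimators of $G_l(z)$ and $V_l(z)$. Their averages over all leaves are denoted by $\hat T$ and $\hat V$.

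### 2.2 Variation within leaves

Let $\xi_l$ be the largest prediction in leaf $l$ for $1\le l<M$. Set $\xi_l=0$ for $l\le0$ and $\xi_l=1$ for $l\ge M$. Define
$$\lambda_l=\max_{q\in\mathbb N}\frac{M(\xi_{l+q}-\xi_{l-q})}{q},\qquad\omega_l=1+\frac{\lambda_l}{\log n}.$$
Here $\lambda_l\ge1$ is a Hardy–Littlewood maximal function. It is large where predictions are sparse.

For vectors $u,v\in\mathbb R^N$ indexed by the bins, with leaf averages $\bar u_l$ and $\bar v_l$, put
$$\langle u,v\rangle=\frac1N\sum_{l=1}^M\frac1{\omega_l}\sum_{\text{bins }g\text{ in leaf }l}(u_g-\bar u_l)(v_g-\bar v_l).$$
Let $Z^{\rm o}$ and $Z^{\rm e}$ be the vectors of bin averages of $Y_i-x_i$ over odd and over even $i$. Set $\hat Q=\langle Z^{\rm o},Z^{\rm e}\rangle$.

The proposed interval is $\mathcal I_n=[\hat T-\hat\Delta,\hat T+\hat\Delta]$, where
$$\hat\Delta=C_\alpha\Big[n^{-2/5}+\min\big\{r_n,\ (r_n\hat V^++\hat Q^+)^{1/2}\big\}\Big].\tag{4}$$
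For $n$ below a threshold $n_\alpha$, we set $\mathcal I_n=[0,1]$.

**Theorem 1.** *For every $\alpha\in(0,1)$ there are $C_\alpha$ and $n_\alpha$, depending only on $\alpha$, such that $\mathrm{pr}\{T(p)\in\mathcal I_n\}\ge1-\alpha$ for all $n$, all designs and all isotonic $p$.*

## 3 Relation to Dimitriadis et al. (2023)

A band $(L^\alpha,U^\alpha)$ with simultaneous coverage $1-\alpha$ yields the upper confidence bound
$$T^{\rm band}=\frac1n\sum_{i=1}^n\max\{U^\alpha(x_i)-x_i,\ x_i-L^\alpha(x_i),\ 0\}.$$
For the comparison, and for all lower bounds, we let the design depend on $n$ and adopt the design condition of Dimitriadis et al.

**Assumption 1.** There are a non-degenerate interval $[a_o,b_o]\subset[0,1]$ and constants $C_1,C_2>0$ such that, for large $n$, every subinterval of length $h\ge C_2\rho_n$ contains at least $C_1nh$ predictions.

**Proposition 1.** *Under Assumption 1 there is $c>0$ with the following property. For any bands with simultaneous coverage at least $1-\alpha$ at every isotonic curve, and for $p(x)=x$,*
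$$\liminf_{n\to\infty}\mathrm{pr}\big(T^{\rm band}\ge c\rho_n^{1/3}\big)\ge1-\alpha .$$

This is an analogue for average width of the lower bounds for maximal width in Dümbgen (2003). It shows that refining the Clopper–Pearson bounds or the Bonferroni correction cannot give (1). The gain comes from bounding $T$ directly. In exchange, $\mathcal I_n$ does not show where the predictions are miscalibrated, and we claim no improvement for hypotheses about $\sup_x|p(x)-x|$.

## 4 Theoretical properties of the confidence interval

The length of $\mathcal I_n$ is controlled by the following deterministic inequality. It is the step of the proof in which the slow return of $p$ to the diagonal is used.

**Lemma 2.** *Let $v_l$ be the empirical variance of the numbers $f_i$ in leaf $l$. For every design and every isotonic $p$,*
$$\sum_{l=1}^M\frac{v_l}{\lambda_l}\le C\,T(p),\qquad\frac1M\sum_{l=1}^M\lambda_l\le C\log n .$$

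The first sum is not divided by $M$. For equispaced predictions, a single jump of size $a$ adds at most order $a^2$ to it, and forces a calibration error of at least that order.

**Theorem 2.** *There is a constant $C'_\alpha$, depending only on $\alpha$, such that for all $n\ge2$, all designs and all isotonic $p$,*
$$\mathbb E\{\operatorname{length}(\mathcal I_n)\}\le C'_\alpha\,\delta_n\{T(p)\}.$$

Consider the inverted testing problem
$$\mathbb H_0:T(p)\ge\epsilon+\delta\qquad\text{against}\qquad\mathbb H_1:T(p)\le\epsilon,\tag{5}$$
with isotonic $p$ under both hypotheses. The test that rejects when $\max\mathcal I_n<\epsilon+\delta$ has level $\alpha$. By Markov's inequality, its power is at least $1-\alpha-C'_\alpha\delta_n(\epsilon)/\delta$. Since $\alpha$ can be decreased, any level and power in $(0,1)$ are attainable when $\delta$ is a large multiple of $\delta_n(\epsilon)$. This separation is also necessary.

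**Theorem 3.** *Suppose that Assumption 1 holds.*

*(i) For $0<\alpha<\beta<1$ there are $c,\epsilon_0>0$ such that the following holds for large $n$ and all $\epsilon\in[0,\epsilon_0]$. Every level $\alpha$ test of (5) with $\delta=c\,\delta_n(\epsilon)$ has power at most $\beta$ at some curve in $\mathbb H_1$.*

*(ii) For $\alpha<1/2$ there is $c>0$ such that, for large $n$ and all $\epsilon\in[0,1]$, every honest interval $\mathcal I$ satisfies*
$$\sup_{p\text{ isotonic}:\ T(p)\le\epsilon}\mathbb E\{\operatorname{length}(\mathcal I)\}\ge c\,\delta_n(\epsilon).$$

The curves in the proof have Lipschitz constant at most two. Hence neither jumps nor irregular designs increase the worst-case order. For comparison, the same priors give the following bound for non-isotonic curves, in line with Han et al. (2020) and Kania et al. (2025).

**Proposition 2.** *Suppose that Assumption 1 holds, and replace isotonicity in (5) by the condition that $p$ has total variation at most two. Then the conclusion of Theorem 3(i) holds with $\delta=c\{\epsilon^2/(n\log n)\}^{1/5}$ for $n^{-1/2}\le\epsilon\le(n\log n)^{-1/3}$.*

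For $\epsilon=n^{-a}$ with $1/3<a<1/2$, this gives the exponent $(1+2a)/5$. The exponent under isotonicity is $\min(2/5,\,1/6+a/2)$, which is strictly larger. At the upper end of the range, the separation exceeds $r_n$ by a factor of order $(\log n)^{1/3}$.

Theorems 1 and 2 also cover the population error $\mathbb E|p(X)-X|$ when the predictions are an independent sample from any distribution. Indeed, $T(p)$ estimates it without bias and with standard deviation at most $n^{-1/2}$, and $\delta_n$ is concave, so only the constants change.

## A Proofs and technical lemmas

### A.1 Proof of Lemma 1

For $y=2\sin\theta\in[-2,2]$, let
$$\chi(y)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^2=\frac1{k^2}\sum_{a,b=1}^k\cos\{2(a-b)\theta\}.$$
This is an even polynomial in $y$ of degree $2k-2$. The second expression gives $1-\chi(y)\le k^2y^2/2$. Hence
$$0\le\chi(y)\le\min\{1,4/(ky)^2\},\qquad1-\chi(y)\le k|y|.\tag{A1}$$

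Put $u=(z+\eta)/2$, $\tau=(\zeta+\eta)/2$ and $\gamma=\sqrt\tau/k$. Both $u$ and $\tau$ lie in $[1/(2k^2),1]$. Define
$$\kappa=1-\{1-\chi(\sqrt u-\sqrt\tau)\}\{1-\chi(\sqrt u+\sqrt\tau)\}\in[0,1].$$
It is even in $\sqrt u$, so it is a polynomial in $u$ of degree at most $2k-2$.

With $s=|\sqrt u-\sqrt\tau|$, (A1) gives $\kappa\le\min\{1,8/(ks)^2\}$ and $1-\kappa\le ks$. Also $s\sqrt\tau\le|u-\tau|\le s(s+2\sqrt\tau)$. Therefore
$$\kappa|u-\tau|\le C(k^{-2}+\gamma)\le C\gamma,\qquad\gamma(1-\kappa)\le|u-\tau|.$$
The polynomial
$$\Psi=\kappa^2(u-\tau)^2/\gamma+\gamma(1-\kappa)$$
thus has degree at most $4k$ and satisfies $0\le\Psi\le C\min(|u-\tau|,\gamma)$.

Let $\Theta$ have the Jackson density, proportional to $(\sin k\theta/\sin\theta)^4$ on $[-\pi/2,\pi/2]$. Its normalizing integral is of order $k^3$, and $\mathbb E\Theta^2\le C/k^2$. Write $u=\sin^2\phi$ and set $u^*=\sin^2(\phi+\Theta)$.

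For bounded $g$, the convolution $\mathbb Eg(u^*)$ is an even trigonometric polynomial in $2\phi$ of degree at most $2k-2$. It is therefore a polynomial in $u$ of at most that degree. Since $u^*-u=\sin\Theta\,\sin(2\phi+\Theta)$,
$$\mathbb E|u^*-u|\le2\sqrt u\,\mathbb E|\Theta|+\mathbb E\Theta^2\le C\sqrt u/k .$$

Let $\tilde u=\tau$ with probability $\kappa$ and $\tilde u=u^*$ otherwise, and set $\tilde z=2\tilde u-\eta$. Then $\mathbb Eg(\tilde z)$ is a polynomial of degree at most $4k$. Using $1-\kappa\le(\Psi/\gamma)^{1/2}$, we get
$$\mathbb E|\tilde u-u|\le\kappa|u-\tau|+C(1-\kappa)\frac{\sqrt u}k\le C\Psi^{1/2}\Big(\gamma+\frac u{k^2\gamma}\Big)^{1/2}.$$
Finally, $\gamma\le\gamma+u/(k^2\gamma)=(\tau+u)/(k\sqrt\tau)\le2R(z)$. This proves both inequalities. ∎

### A.2 Proof of Lemma 2

The maximum defining $\lambda_l$ is attained at some $q\le M$. Rounding $q$ up to a power of two loses at most a factor of two. Bound the maximum over these powers by their sum, and use $\sum_l(\xi_{l+q}-\xi_{l-q})\le2q$. This proves the second inequality.

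Let $a_l$ and $F_l$ be the average and the maximum of $|f_i|$ in leaf $l$, so that $\sum_la_l=MT$. Since $\operatorname{osc}_l(x)\le\lambda_l/M$,
$$v_l\le F_la_l,\qquad v_l\le\operatorname{osc}_l(f)\,a_l\le\lambda_la_l/M+\operatorname{osc}_l(p)F_l .$$
By the first bound, leaves with $F_l\le8\lambda_l/M$ contribute at most $8T$ to $\sum_lv_l/\lambda_l$. Call the other leaves large. By the second bound, it remains to show that
$$\sum_{l\text{ large}}\operatorname{osc}_l(p)F_l/\lambda_l\le CT.\tag{A2}$$

In each large leaf choose an index $i(l)$ at which $F_l$ is attained. Fix $t\in\{1/2,1/4,\dots\}$ and an interval $X=[at,(a+1)t)$ with integer $a$. Let $\mathcal L$ be the set of large leaves with $t<F_l\le2t$ and $x_{i(l)}\in X$, and suppose it is non-empty.

These leaves satisfy $\operatorname{osc}_l(x)\le\lambda_l/M<t/4$. All their values $p_i$ therefore lie in one interval of length $6t$. By isotonicity, their oscillations $\operatorname{osc}_l(p)$ sum to at most $6t$. Thus $\mathcal L$ contributes at most $12t^2/\lambda_l$ to (A2), where $l$ now denotes a member of $\mathcal L$ with smallest $\lambda_l$.

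Put $i=i(l)$ and $q=\lfloor tM/(2\lambda_l)\rfloor\ge2$. The interval $[\xi_{l-q},\xi_{l+q}]$ contains $x_i$ and has length at most $t/2$. There are two cases.

- If $f_i>t$, then $\xi_{l+q}<p_i-t/2<1$. Hence $l+q<M$, and $f>t/2$ on the leaves $l+1,\dots,l+q$.
- If $f_i<-t$, then $\xi_{l-q}>p_i+t/2>0$. Hence $l-q\ge1$, and $f<-t/2$ on the leaves $l-q+1,\dots,l-1$.

In both cases we have found at least $q-1\ge tM/(6\lambda_l)$ leaves, whose predictions lie within $t/2$ of $X$. The contribution of $\mathcal L$ is consequently at most
$$\frac{72\,t}{n}\,\#\{i:\ |f_i|>t/2,\ \operatorname{dist}(x_i,X)\le t/2\}.$$
For fixed $t$, each index is counted for at most three intervals $X$. The dyadic numbers $t<2|f_i|$ sum to at most $4|f_i|$. Summing over $X$ and $t$ proves (A2). ∎

### A.3 Proofs of Theorems 1 and 2

Write $r=r_n$. Let $G$ and $V$ be the averages over all leaves of $G_l$ and $V_l$, evaluated at the true coordinates. Let $T_0$ be the average over all leaves of $|\bar f(\text{leaf})|$.

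*Step 1: the crude band.* Let $\Omega$ be the event that every $\bar Y_b$ is within $A$ of its mean. Hoeffding's inequality gives $\mathrm{pr}(\Omega^c)\le2K/n^2$. Let $\Omega_b$ be the event that $c_b\le p_i\le c_b+B_b$ throughout block $b$. By isotonicity, $\Omega\subset\bigcap_b\Omega_b$. On $\Omega$, telescoping gives $\sum_bB_b\le3+4KA\le C$.

*Step 2: the approximation error.* We work on $\Omega$. For $j\ge1$ we have $0\le z_j\le\operatorname{osc}_{I_{j-1}}(p)/(2B)$. The oscillations over the $2^{j-1}$ possible intervals $I_{j-1}$ in a block sum to at most $B$. So the average of $z_j$ over the leaves of a block is at most $2^{-j}\le\eta_j$. The same holds for $\zeta_j$, and for $j=0$.

The block average of $R_j(z_j)$ is therefore at most $3\sqrt{\eta_j}/k_j\le3\cdot2^{-j/8}/d$. By Step 1 and (2),
$$\frac1M\sum_lB\sum_j(j+1)^2R_j(z_j)\le Cr,$$
where $B$, $R_j$ and $z_j$ are those of leaf $l$. Moreover,
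$$\big|G_l(z)-|\bar f(I_J)|\big|\le B\sum_j\mathbb E|\tilde z_j-z_j|.$$
Lemma 1 and the Cauchy–Schwarz inequality give $|G-T_0|\le C(rV)^{1/2}$. The bound $\Psi_j\le CR_j$ gives $V\le Cr$.

Next, $B|z_j-\zeta_j|$ is at most the average of $|f_i|$ over $I_{j-1}$, or over $I_0$ if $j=0$. Its average over all leaves is at most $T$, so $V\le CT$. In summary, on $\Omega$,
$$|G-T_0|\le C(rV)^{1/2},\qquad0\le V\le C\min(T,r).\tag{A3}$$

*Step 3: estimating the polynomials.* In this step, $C_*$ denotes constants that do not depend on $c_0$. The choice of the degrees gives
$$\sum_{j=0}^J(j+1)k_j\le C_*d.\tag{A4}$$
For small $c_0$, every monomial that occurs thus has total degree $q\le\log n$.

Condition on the outcomes outside block $b$, and suppose that $\Omega_b$ occurs. Write $(Y_i-c)/B=\theta_i+e_i$, where $\theta_i\in[0,1]$ and the $e_i$ are independent and centred with variance at most $1/(4B^2)$. The bias of (3) comes only from the omitted tuples with a repeated index. It is at most $q^22^J/m$.

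Multiply out (3). For $S\subset\{1,\dots,q\}$, consider the term in which exactly the factors $s\in S$ contribute $e_{i_s}$. It is a sum of products $\prod_{s\in S}e_{i_s}$ over distinct indices, with coefficients bounded in absolute value by $\prod_{s\in S}|w_{j_s}(i_s)|$. Products with different index sets are orthogonal. The second moment of the term is therefore at most
$$|S|!\prod_{s\in S}\frac{2^{j_s}}{4B^2m}\le\prod_{s\in S}2^{j_s}\frac{A^2}{B^2}.$$
Sum the square roots over non-empty $S$, and use $A\le B$ and (A4). The standard deviation of (3) is at most
$$\frac AB\prod_{s=1}^q(1+2^{j_s/2})\le\frac AB\,e^{C_*d}.$$

The polynomials $\{G_l-|c-\bar x(I_J)|\}/B$ and $V_l/B$ are bounded by $C_*(J+1)$ on $[0,1]^{J+1}$. In the tensor basis of shifted Chebyshev polynomials, their coefficients are at most $2^{J+1}$ times this bound. The shifted Chebyshev polynomial of degree $a$ has absolute coefficient sum at most $6^a$. Hence their monomial coefficients have absolute sum at most
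$$C_*(J+1)\prod_j\big(3\cdot6^{4k_j}\big)\le e^{C_*d}.$$

It follows that the estimators of $G_l$ and $V_l$ have conditional bias at most $Be^{C_*d}/m$ and conditional standard deviation at most $Ae^{C_*d}$. The same holds for their block averages. We now fix $c_0$ so that also $e^{C_*d}\le n^{1/100}$.

Multiply the centred error of block $b$ by the indicator of $\Omega_b$. Given the odd blocks, these variables are independent and centred over even $b$, and vice versa. Since $B_b\le C$, we obtain
$$\mathbb E\big\{(|\hat T-G|+|\hat V-V|)1_\Omega\big\}\le Cn^{1/100}\big(m^{-1}+AK^{-1/2}\big)\le Cn^{-12/25}.\tag{A5}$$

*Step 4: variation within leaves.* Let $f^{\rm o}=\mathbb EZ^{\rm o}$ and $f^{\rm e}=\mathbb EZ^{\rm e}$. Put $u=(f^{\rm e}+f^{\rm o})/2$, $v=(f^{\rm e}-f^{\rm o})/2$ and $Q=\langle u,u\rangle$. The vector $u$ consists of the bin averages of $f$.

The sequence $f$ has total variation at most two. Its mean absolute distance from its leaf averages is thus at most $2/M$, and from its bin averages at most $2/N$. By Lemma 2, the average of the weights $\omega_l$ is bounded. The Cauchy–Schwarz inequality, Lemma 2 and (2) give
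$$0\le T-T_0\le\min\Big(\frac2M,\ \frac2N+CQ^{1/2}\Big),\qquad Q\le\frac{\log n}M\sum_l\frac{v_l}{\lambda_l}\le CrT.\tag{A6}$$

The bound on the total variation also gives $\|v\|_1\le2N/n$. Hence $\mathbb E\hat Q=Q-\langle v,v\rangle$ with $\langle v,v\rangle\le4/n$.

The form $\langle\cdot,\cdot\rangle$ has matrix $W/N$, where $W$ is symmetric with eigenvalues in $[0,1]$. The entries of $Z^{\rm o}$ and $Z^{\rm e}$ are independent with variance at most $N/(2n)$. Therefore
$$\operatorname{var}(\hat Q)\le\frac{\langle f^{\rm o},f^{\rm o}\rangle+\langle f^{\rm e},f^{\rm e}\rangle}{2n}+\frac{\operatorname{tr}(W^2)}{4n^2}\le\frac{Q+4/n}{n}+\frac N{4n^2},$$
and so
$$\mathbb E(\hat Q-Q)^2\le Q/n+Cn^{-8/5}.\tag{A7}$$

*Step 5: conclusion.* By (A3) and (A6), on $\Omega$,
$$|\hat T-T|\le|\hat T-G|+2/N+C\min\{r,(rV+Q)^{1/2}\}.$$
Take $n_\alpha$ so large that $\mathrm{pr}(\Omega^c)\le\alpha/3$. By (A5), (A7) and Markov's inequality, there is a constant $D_\alpha$ such that, with probability at least $1-\alpha$, the event $\Omega$ occurs and
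$$|\hat T-G|+|\hat V-V|\le D_\alpha n^{-12/25},\qquad Q\le2\hat Q^++D_\alpha n^{-4/5}.$$
Since $rn^{-12/25}\le n^{-4/5}$, these inequalities imply $|\hat T-T|\le\hat\Delta$ for a suitable $C_\alpha$. This proves Theorem 1.

The bounds (A3) and (A5)–(A7) also give
$$\mathbb E\{(r\hat V^++\hat Q^+)1_\Omega\}\le C(rT+n^{-4/5}).$$
The minimum in (4) never exceeds $r$, so the event $\Omega^c$ contributes $o(n^{-2/5})$ to its expectation. Jensen's inequality proves Theorem 2 for $n\ge n_\alpha$. Smaller $n$ are covered by enlarging $C'_\alpha$. ∎

### A.4 Proofs of the lower bounds

**Lemma A1.** *For every integer $k\ge1$ and $s\in(0,1]$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $2k$ such that*
$$\int|\theta|\,d\pi_0\le\frac{Cs^2}k,\qquad\frac s{Ck}\le\int|\theta|\,d\pi_1\le\frac{Cs}k .$$

*Proof.* Let $q=4k+1$ and $a=s/q$. The function $S(y)=\sin(q\arcsin y)$ is an odd polynomial of degree $q$, with zeros $y_l=\sin(\pi l/q)$ for $|l|\le2k$.

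Let $P$ be a polynomial of degree at most $2k$, and let $\chi$ be as in (A1). Lagrange interpolation of $\chi P$ at these zeros gives
$$\frac{P(a)+P(-a)}2=\sum_lw_lP(y_l),\qquad w_l=\frac{\chi(y_l)}{\chi(a)}\,\frac{aS(a)}{S'(y_l)(a^2-y_l^2)}.$$
Here $\chi(a)\ge3/4$, $0<S(a)\le s$, $|S'(y_l)|\ge q$ and $2|l|/q\le|y_l|\le\pi|l|/q$. Thus $w_0>0$, and (A1) gives $|w_l|\le Cs^2/l^4$ for $l\ne0$.

The measures
$$\sum_lw_l^+\delta_{y_l}\qquad\text{and}\qquad\tfrac12(\delta_a+\delta_{-a})+\sum_lw_l^-\delta_{y_l}$$
have equal moments up to order $2k$ and a common mass in $[1,C]$. Normalizing them gives $\pi_0$ and $\pi_1$. ∎

From now on, constants may depend on those in Assumption 1. Divide $[a_o,b_o]$ into four equal parts. Cut the second part into cells of length $h$, where $n^{-1/2}\le h\to0$, and keep the half of the cells that contain the fewest predictions. This leaves $D\asymp1/h$ cells with at most $Cnh$ predictions each.

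For a height parameter $H\to0$, let $\psi_g(x)$ be $H/h$ times the distance from $x$ to the complement of cell $g$. Put
$$p_\theta(x)=x+\sum_{g=1}^D\theta_g\psi_g(x),\qquad\theta\in[-1,1]^D .$$
For large $n$ these curves take values in $[0,1]$. They are isotonic if $H=h$. Applying Assumption 1 to the middle half of each cell, we get
$$T(p_\theta)=\sum_g\mu_g|\theta_g|\ \text{ with }\ \mu_g\asymp hH,\qquad S_g:=\sum_i\frac{\psi_g(x_i)^2}{x_i(1-x_i)}\le CnhH^2 .$$

Let $\Lambda_g(t)$ be the likelihood ratio of $\theta_g=t$ against $\theta_g=0$ in cell $g$. With $\mathbb E_0$ denoting expectation under the diagonal,
$$\mathbb E_0\{\Lambda_g(t)\Lambda_g(t')\}=\prod_i\Big\{1+\frac{tt'\psi_g(x_i)^2}{x_i(1-x_i)}\Big\}=\sum_{q\ge0}e_{gq}(tt')^q,\qquad0\le e_{gq}\le\frac{S_g^q}{q!}.\tag{A8}$$

**Lemma A2.** *Let $nhH^2=\log n$ and $s\in(0,1]$, and suppose that $h\log n=o(s^2)$. There are two priors for $\theta$ whose marginal laws of the outcomes have total variation distance $o(1)$, and numbers*
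$$t_0\asymp s^2H/\log n,\qquad t_1\asymp sH/\log n,$$
*with the following property. With probability tending to one, $T(p_\theta)\le t_0$ under the first prior and $t_1\le T(p_\theta)\le Ct_1$ under the second.*

*Proof.* Choose $k\asymp\log n$ with $k\ge\log n$ and $2k\ge e^2\max_gS_g$. Draw the $\theta_g$ independently from $\pi_0$ or from $\pi_1$. By (A8),
$$\mathbb E_0\Big\{\int\Lambda_g\,d(\pi_0-\pi_1)\Big\}^2\le4\sum_{q>2k}\frac{S_g^q}{q!}\le4e^{-2k}.$$
The total variation distance is thus at most $1/n$ in each cell, and at most $D/n$ in total.

Lemma A1 bounds the mean of $T(p_\theta)$ under each prior. Its variance is at most $ChH$ times its mean, and $hH=o(s^2H/\log n)$. Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 3.* Put $\epsilon'=\min(\epsilon,r_n)$.

Suppose first that $(r_n\epsilon')^{1/2}\le n^{-2/5}$. Then $\epsilon\le n^{-4/5}/r_n=o(n^{-2/5})$, and we use Ingster's argument (see Ingster and Suslina, 2003). Take $H=h=c_1n^{-2/5}$ and independent uniform signs $\theta_g$. Every $p_\theta$ has $T(p_\theta)\ge h/C$, so it belongs to $\mathbb H_0$ if $c$ is small relative to $c_1$. The diagonal belongs to $\mathbb H_1$.

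By (A8), the $\chi^2$-divergence of the mixture from the diagonal is at most
$$\prod_g\cosh(S_g)-1\le\exp(Cc_1^5)-1 .$$
For small $c_1$, the total variation distance is below $\beta-\alpha$. The power at the diagonal is then at most $\beta$.

Suppose next that $(r_n\epsilon')^{1/2}>n^{-2/5}$. Take $H=h=\rho_n^{1/3}$ and $s=c_1(\epsilon'/r_n)^{1/2}$. Then $s^2\ge c_1^2n^{-2/15}$, so Lemma A2 applies uniformly in $\epsilon$, with
$$t_0\asymp c_1^2\epsilon',\qquad t_1\asymp c_1(r_n\epsilon')^{1/2}.$$
For small $c_1$ we have $t_0\le\min(\epsilon,t_1/2)$.

Add to all curves one fixed tent function with slope at most one, supported on the third part of $[a_o,b_o]$, that contributes exactly $\epsilon-t_0$ to $T$. By Assumption 1, this is possible for all $\epsilon$ up to some $\epsilon_0>0$. It preserves isotonicity and the total variation distance.

With probability tending to one, the first prior now gives $T\le\epsilon$, and the second gives $T\ge\epsilon+t_1/2\ge\epsilon+c\,\delta_n(\epsilon)$. A level $\alpha$ test rejects with probability at most $\alpha+o(1)$ under the second mixture, and hence under the first. This proves (i).

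For (ii), apply (i) with $\beta=1/2$ to the test that rejects when $\sup\mathcal I<\epsilon+c\,\delta_n(\epsilon)$. At some $p$ with $T(p)\le\epsilon$, the interval contains $T(p)$ and the test does not reject, with probability at least $1/2-\alpha$. On this event the length is at least $c\,\delta_n(\epsilon)$. Values $\epsilon>\epsilon_0$ follow because $\delta_n$ is constant on $[r_n,1]$. ∎

*Proof of Proposition 2.* Take
$$h=\{\epsilon^2/(n\log n)\}^{1/5}\ge\epsilon,\qquad H=\{\log(n)/(nh)\}^{1/2},\qquad s=c_1\epsilon/h .$$
Then $H/\log n=h^2/\epsilon$ and $hH=o(n^{-1/2})=o(\epsilon)$. So Lemma A2 applies, with $t_0\asymp c_1^2\epsilon$ and $t_1\asymp c_1h$.

The perturbation $\sum_g\theta_g\psi_g$ has total variation $H\sum_g|\theta_g|\le CT(p_\theta)/h$. For small $c_1$, this is at most one with probability tending to one under both priors, and $t_0\le\min(\epsilon,t_1/2)$. The diagonal plus the fixed tent has total variation one. The last part of the proof of Theorem 3(i) now applies unchanged. ∎

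*Proof of Proposition 1.* Take $H=h=c_1\rho_n^{1/3}$ and write $\Lambda_g=\Lambda_g(1)$. Both $\mathbb E_0\Lambda_g^2$ and $\mathbb E_0\Lambda_g^{-1}$ are at most $\exp(Cnh^3)$, by (A8) and the same computation with the two curves interchanged. For small $c_1$, this is at most $D^{1/10}$.

Draw the $\theta_g$ independently from the Bernoulli distribution with mean $D^{-3/4}$. The $\chi^2$-divergence of the mixture from the diagonal is at most $(1+D^{-3/2+1/10})^D-1$, which tends to zero. By Markov's inequality, with probability tending to one, at most $D/4$ cells have $\Lambda_g<D^{-1/5}$.

Call cell $g$ narrow if $U^\alpha(x_i)<x_i+\psi_g(x_i)$ for some $x_i$ in it. Coverage requires $\theta_g=0$ in every narrow cell. Given the outcomes, the $\theta_g$ are independent, with odds at least $D^{-3/4}\Lambda_g$ of being one.

If at least $D/2$ cells are narrow and at most $D/4$ have $\Lambda_g<D^{-1/5}$, the posterior coverage probability is at most $(1+D^{-19/20})^{-D/4}$, which tends to zero. By honesty, the probability that at least $D/2$ cells are narrow is therefore at most $\alpha+o(1)$. This holds under the mixture, and hence under the diagonal. On the complementary event,
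$$T^{\rm band}\ge\frac D2\min_g\mu_g\ge c\rho_n^{1/3}.\qquad∎$$

## References

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39:1012–1041.

Canonne, C. L., Jain, A., Kamath, G., and Li, J. (2022). The price of tolerance in distribution testing. *Conference on Learning Theory*.

Ciosek, K., Felicioni, N., Ghiassian, S., et al. (2025). Measuring uncertainty calibration. arXiv:2512.13872.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

Dimitriadis, T., Dümbgen, L., Henzi, A., Puke, M., and Ziegel, J. (2023). Honest calibration assessment for binary outcome predictions. *Biometrika*, 110:663–680. arXiv:2203.04065.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9:423–449.

Futami, F. and Fujisawa, M. (2024). Information-theoretic generalization analysis for expected calibration error. *Advances in Neural Information Processing Systems*, 37.

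Han, Y., Jiao, J., and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields*, 177:1243–1294.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64:6672–6706.

Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Lee, D., Huang, X., Hassani, H., and Dobriban, E. (2023). T-Cal: An optimal test for the calibration of predictive models. *Journal of Machine Learning Research*, 24.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.
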